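# The Largest Entry of a Sample Correlation Matrix under Dimension-Free Strong Mixing: The Critical Rate and the Exact Worst-Case Constant

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $L_n$ be the largest absolute off-diagonal sample correlation of an $n\times p$ matrix, $p\asymp n^\tau$, whose columns are independent copies of a standardized stationary sequence. Let $\sigma^2$ be the sum of the squared autocorrelations. Suppose that the rows are α-mixing at rate $O(k^{-a})$, uniformly in $p$, and that the entries have more than $4\tau+2$ moments. We prove that almost surely all limit points of $\sqrt{n/\log p}\,L_n$ lie in $[2\sigma,\,2\sigma\kappa(a/\tau)]$, where $\kappa$ is explicit, and that $\kappa$ cannot be lowered. Consequently, the logarithmic law holds throughout this class if and only if $a\ge\tau/4$. The lower bound $2\sigma$ needs no mixing rate: two moments, a trivial remote past and $\sigma<\infty$ suffice.

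**Keywords:** sample correlation matrices; logarithmic law; mixing sequence; maximal correlation

**MSC:** 60F15; 60G10

## 1. Introduction

The largest entry of a sample correlation matrix is used to test the independence of many variables, and it measures the coherence of a sensing matrix. Let $X=(X_k)_{k\in\mathbb Z}$ be strictly stationary, with $EX_0=0$, $EX_0^2=1$ and $\gamma(k)=EX_0X_k$. Let $X^{(1)},X^{(2)},\dots$ be independent copies of $X$, and form the matrix $(X^{(i)}_k)_{k\le n,\,i\le p}$ with $p=p_n$. Put

$$L_n=\max_{1\le i<j\le p}|\hat\rho_{ij}|,\qquad \sigma^2=\sum_{k\in\mathbb Z}\gamma(k)^2,$$

where $\hat\rho_{ij}$ is the Pearson correlation of columns $i$ and $j$ (zero if one of them is constant).

For i.i.d. entries and proportional $p$ and $n$, Jiang [1] proved that $\sqrt{n/\log p}\,L_n\to2$ a.s. Li and Rosalsky [2] reduced his moment condition to about six moments, and Refs. [3,4] treat much larger $p$. For dependent rows, Refs. [5,6] give the limiting distribution under φ- and α-mixing. General Gaussian approximations for maxima are also available. They require stretched-exponential tails and α-mixing rates [7], or control of physical dependence in high moments [7,8]. The closest result to ours is due to Zhao and Zhang.

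**Theorem 1** ([9])**.** *Let $p_n\asymp n^\tau$ and $E|X_0|^{12+16\tau+\varepsilon}<\infty$. If the rows are α-mixing at rate $O(e^{-k})$, then $\sqrt{n/\log p_n}\,L_n\to2\sigma$ a.s.*

Here one mixing bound is imposed on the rows while their dimension grows. We ask how slow such a dimension-free rate can be, and what replaces $2\sigma$ when it is too slow.

The critical rate turns out to be $k^{-\tau/4}$. Below it, a few columns can repeat one stretch of data $t$ times. Two such columns behave like samples of size $n/t$. We determine how many of them the mixing rate permits and prove that no other mechanism gives a larger constant.

We recall the coefficients. For σ-fields $\mathcal A,\mathcal B$, let $\alpha(\mathcal A,\mathcal B)=\sup|P(A\cap B)-P(A)P(B)|$, and let $\rho(\mathcal A,\mathcal B)$ be the supremum of the correlations between square-integrable $\mathcal A$- and $\mathcal B$-measurable variables. The coefficients of a sequence at lag $k$ compare its values up to time $j$ with those from time $j+k$ on, taking the supremum over $j$. Write $\rho(k)=\rho_X(k)$ for the maximal correlation coefficient of $X$. Write $\alpha_p(k)$ for the strong mixing coefficient of the rows $(X_j^{(1)},\dots,X_j^{(p)})_{j\in\mathbb Z}$.

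Section 2 states the results, Section 3 collects the tools, Section 4 contains the proofs, and Section 5 gives examples.

## 2. Main Results

**Assumption 1.** *For some $a>0$, $\alpha_*(k):=\sup_p\alpha_p(k)=O(k^{-a})$.*

**Assumption 2.** *For some $\tau>0$, $p_n/n^\tau$ is bounded away from $0$ and $\infty$.*

**Remark 1.** Assumption 1 is equivalent to $\rho(k)=O(k^{-a})$ (Lemma 1). It is stronger than the same bound on the α-coefficient of a single column. It implies $\sigma<\infty$ (Lemma 2).

Let $\ell:[1,\infty)\to[0,\infty)$ satisfy $\ell(2^j)=j$ and be linear between consecutive powers of two. It is increasing and concave, and $\ell(2x)=\ell(x)+1$. Define

$$c_1=0,\qquad c_t=2+\ell(t-1)\quad(t\ge2),\qquad \kappa(\theta)^2=\max_{t\in\mathbb N}\,t\,(1-\theta c_t). \tag{1}$$

Thus $(c_t)=(0,2,3,\frac72,4,\frac{17}4,\frac92,\frac{19}4,5,\dots)$. Direct computation shows that $\kappa(\theta)=1$ exactly when $\theta\ge\frac14$, and that $\kappa(\theta)^2=2-4\theta$ on $[\frac15,\frac14]$. As $\theta\downarrow0$, $\kappa(\theta)^2\asymp\theta\,2^{1/\theta}$.

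**Theorem 2.** *Under Assumptions 1 and 2, suppose that $E|X_0|^q<\infty$ for some $q>4\tau+2$. Then, almost surely,*

$$2\sigma\le\liminf_{n\to\infty}\sqrt{\frac n{\log p_n}}\,L_n\le\limsup_{n\to\infty}\sqrt{\frac n{\log p_n}}\,L_n\le2\sigma\,\kappa(a/\tau).$$

**Theorem 3.** *Let $a,\varepsilon>0$, and let Assumption 2 hold. There is a stationary sequence of pairwise independent symmetric signs (so that $\sigma=1$) which satisfies Assumption 1 and for which*

$$\limsup_{n\to\infty}\sqrt{\frac n{\log p_n}}\,L_n\ge2\kappa(a/\tau)-\varepsilon\qquad a.s.$$

**Corollary 1.** *If $a\ge\tau/4$, then $\sqrt{n/\log p_n}\,L_n\to2\sigma$ a.s. under the hypotheses of Theorem 2. If $a<\tau/4$, this fails for some bounded sequence satisfying those hypotheses.*

The lower bound holds far more generally. Let $\mathcal F_k=\sigma(X_j:j\le k)$.

**Theorem 4.** *Suppose that $\bigcap_k\mathcal F_k$ is trivial and $\sigma<\infty$. If $\log p_n=o(n)$ and $\log p_n/\log\log n\to\infty$, then*

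$$\liminf_{n\to\infty}\sqrt{\frac n{\log p_n}}\,L_n\ge2\sigma\qquad a.s.$$

**Remark 2.** Corollary 1 replaces the exponential rate of Theorem 1 by the optimal polynomial one, and $12+16\tau+\varepsilon$ moments by $2+4\tau+\varepsilon$. Theorem 3 identifies $2\kappa$ as a supremum; we do not claim that one sequence attains it when $\kappa>1$. Every α-mixing sequence has a trivial remote past, so Theorem 4 covers all such sequences with $\sigma<\infty$.

## 3. Preliminaries

Throughout, $Y$ is an independent copy of $X$, and $\mu$ is the law of $X$. We write $O(n^{-\infty})$ for a quantity that is $O(n^{-s})$ for every $s$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-\infty})$.

We use the theorem of Csáki and Fischer (see [10]): if the σ-fields $\mathcal A_i\vee\mathcal B_i$ are independent, then

$$\rho\Big(\bigvee_i\mathcal A_i,\bigvee_i\mathcal B_i\Big)=\sup_i\rho(\mathcal A_i,\mathcal B_i). \tag{2}$$

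The first lemma is a standard consequence; the Gaussian argument is that of [11,12].

**Lemma 1.** $4\alpha_*(k)\le\rho(k)\le2\pi\alpha_*(k)$.

**Proof of Lemma 1.** The first inequality follows from (2) and $4\alpha\le\rho$. For the second, take standardized functions of the past and of the future with correlation $r\ge0$, and sum each over $p$ columns. By the central limit theorem, the covariance of the indicators that the two sums are positive tends to $(\arcsin r)/2\pi\ge r/2\pi$. □

**Lemma 2.** *Let $\xi_1,\dots,\xi_N$ be centered, with maximal correlation coefficients at most $C_0k^{-a}$. For $s\ge2$ there is $C=C(s,a,C_0)$ such that*

$$\Big\|\max_{j\le N}|\xi_1+\dots+\xi_j|\Big\|_s\le C\Big(N^{1/2}\max_k\|\xi_k\|_2+N^{1/s}\max_k\|\xi_k\|_s\Big). \tag{3}$$

*If moreover $N\le n$, $|\xi_k|\le C_1n^{1/2-c}$ and $\sum_kE\xi_k^2\le C_1n^{1-2c}$ for some $c>0$, then $|\sum_k\xi_k|\le\sqrt n$ w.o.p., uniformly over such sequences.*

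**Proof of Lemma 2.** Inequality (3) is Shao's inequality [13, Theorem 1.1] for polynomial rates. It does not require stationarity. The constant is uniform, since by (2) independent examples can be concatenated into one sequence.

For the second assertion, put $W^2=\sum_kE\xi_k^2$. Sort the indices into $O(\log n)$ classes, according to whether $2^{-i-1}W<\|\xi_k\|_2\le2^{-i}W$, with a last class on which $\|\xi_k\|_2\le W/n$. Class $i$ has at most $4^{i+1}$ elements, and subsequences obey the same mixing bound. So (3) gives $\|\sum\xi_k\|_s=O(n^{1/2-c+1/s}\log n)$. Apply Markov's inequality with $s$ large. □

**Lemma 3.** *Let $A_1,\dots,A_k$ be determined by the values of $X$ on successive intervals separated by at least $g$. If $\rho(g)\le r$ and $P(A_i)\le\beta\le r$ for all $i$, then $P(A_1\cap\dots\cap A_k)\le\beta(2r)^{\ell(k)}$.*

**Proof of Lemma 3.** Use induction on $k$. Let $P_1,P_2\le r$ be the probabilities of the intersections of the first $\lfloor k/2\rfloor$ and the last $\lceil k/2\rceil$ events. The probability in question is at most $P_1P_2+r\sqrt{P_1P_2}\le2r\sqrt{P_1P_2}$. Finally, $1+\frac12\{\ell(\lfloor k/2\rfloor)+\ell(\lceil k/2\rceil)\}=\ell(k)$ for $k\ge2$. □

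The next inequality is due to Delyon [14].

**Lemma 4.** *Let $(\mathcal H_b)$ be a filtration, and let $V_b$, $u\le b\le v$, be bounded and $\mathcal H_{b+1}$-measurable. Put*

$$M=\sum_b\big(V_b-E[V_b|\mathcal H_b]\big),\qquad\Gamma=\sum_b\Big(\tfrac13V_b^2+\tfrac23E[V_b^2|\mathcal H_b]\Big).$$

*Then $E[e^{\lambda M-\lambda^2\Gamma/2}\,|\,\mathcal H_u]\le1$ for every real $\lambda$.*

**Proof of Lemma 4.** Apply $e^{x-x^2/6}\le1+x+x^2/3$ to $x=\lambda V_b$, take conditional expectations, and use $1+y\le e^y$. □

**Lemma 5.** *Let $Q$ have density $Z$ with respect to a product law $\mu'\otimes\mu'$, and let both marginals of $Q$ equal $\mu'$. Suppose that $Q(A\cap\{Z\le r^2\})\ge\frac12$ for an integer $r\ge1$. Then $p$ independent samples from $\mu'$ contain a pair belonging to $A$, except with probability at most $\exp(-\frac18\lfloor p/2r\rfloor)$.*

**Proof of Lemma 5.** Put $w=Z1_{A\cap\{Z\le r^2\}}$. Then $Ew\ge\frac12$ and $Ew^2\le r^2$, and the conditional mean of $w$ given either argument is at most $1$. Let $\bar w$ be the average of $w$ over the $r^2$ pairs formed from two disjoint groups of $r$ samples. Then $E\bar w^2\le2$, so $P(\bar w>0)\ge\frac18$. Repeat this with $\lfloor p/2r\rfloor$ disjoint sets of samples. □

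## 4. Proofs

We begin with the upper bound, under the hypotheses of Theorem 2. Fix $t_0$ with $ac_{t_0}>\tau$, and let $0<\varepsilon<\min(\frac14,ac_{t_0}-\tau)$. Since $q>4\tau+2$, we can choose $\eta\in(0,\frac14)$ such that $B=n^{1/2-\eta}$ satisfies $n^{1+2\tau}B^{-q}\le n^{-\eta}$. Then choose $\delta>0$ with

$$\delta<\eta,\qquad\delta<a(1-2\delta),\qquad\delta(t_0+2ac_{t_0})\le\varepsilon.$$

Put $\psi_0(x,y)=xy1\{|xy|\le B\}$, $\psi_1(x)=E\psi_0(x,Y_0)$, $\bar\psi=E\psi_1(X_0)$ and

$$\psi(x,y)=\psi_0(x,y)-\psi_1(x)-\psi_1(y)+\bar\psi.$$

The kernel $\psi$ is centered in each argument and bounded by $4B$. It is the orthogonal projection of $\psi_0$ onto the kernels centered in each argument, and $xy$ is such a kernel. Hence $E\psi(X_0,Y_0)^2\le1$ and

$$\|\psi(X_0,Y_0)-X_0Y_0\|_2+\|\psi_1(X_0)\|_2\le CB^{1-q/2},\qquad|\bar\psi|\le CB^{1-q}. \tag{4}$$

Let $m=\lfloor n^{1-\delta}\rfloor$, $g=\lfloor n^{1-2\delta}\rfloor$ and $N=\lfloor n/(m+g)\rfloor$. Starting from time $1$, mark off blocks $I_1,\dots,I_N$ of length $m$, separated by gaps of length $g$. Put $U_b(X,Y)=\sum_{k\in I_b}\psi(X_k,Y_k)$. By (2)–(4) and $\delta<\eta$,

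$$EU_b^2=(\sigma^2+o(1))m,\qquad\|U_b\|_s\le C_s\sqrt m\quad\text{for every }s. \tag{5}$$

We now cut a column wherever it becomes noticeably predictable. For $u\le b$, let $\mathcal F_{u,b}$ be generated by $X$ on $I_u\cup\dots\cup I_{b-1}$; it is trivial when $u=b$. For $k\in I_b$ define

$$r_{u,k}(y)=E[\psi(X_k,y)\,|\,\mathcal F_{u,b}],\qquad A_{u,b}=\Big\{\sum_{k\in I_b}\int r_{u,k}(y)^2\,P(Y_0\in dy)>mn^{-\delta}\Big\}.$$

Set $u_1=1$, and let $u_{i+1}$ be the first $b\in(u_i,N]$ for which $A_{u_i,b}$ occurs, as long as there is one. This divides $\{1,\dots,N\}$ into *pieces* starting at the $u_i$. Let $t(X)$ be their number. For any interval $T=\{u,\dots,v\}$ of block indices, write

$$R_T(X,Y)=\sum_{b\in T}\sum_{k\in I_b}r_{u,k}(Y_k),\qquad M_T(X,Y)=\sum_{b\in T}U_b(X,Y)-R_T(X,Y).$$

**Lemma 6.** *For $1\le t\le t_0$, $P(t(X)\ge t)\le Cn^{-ac_t+\varepsilon}$. Moreover, w.o.p., $|R_T|\le\sqrt n$ for every initial segment $T$ of every piece of $X$.*

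**Proof of Lemma 6.** Let $r=C_0g^{-a}\ge\rho(g)$. Since $\psi(X_k,y)$ is centered, $Er_{u,k}(y)^2\le r^2E\psi(X_0,y)^2$. Markov's inequality gives $P(A_{u,b})\le n^\delta r^2$, which is at most $r$ for large $n$.

Let $t\ge2$. For fixed $u_1<\dots<u_t$, the events $A_{u_i,u_{i+1}}$ depend on successive separated intervals. Lemma 3 therefore yields

$$P(t(X)\ge t)\le N^{t-1}n^\delta r^2(2r)^{\ell(t-1)}\le Cn^{t\delta-a(1-2\delta)c_t}\le Cn^{-ac_t+\varepsilon}.$$

For the second assertion, condition on $X$. Then $R_T$ is a sum of centered functions of the $Y_k$, each bounded by $4B$. If $T$ is an initial segment of a piece, their variances add up to at most $n^{1-\delta}$. Apply Lemma 2 and a union bound. □

The next lemma shows that restricting both columns to a rare set does not help a martingale part to be large.

**Lemma 7.** *Fix $x>0$ and an integer $h\ge2$. Put $v_T=\sigma^2m|T|+\varepsilon n$. Uniformly over intervals $T$ and measurable sets $G$ of paths,*

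$$P\Big(X\in G,\ Y\in G,\ |M_T|>\sqrt{2xv_T\log n}\Big)\le2\mu(G)^{2-1/h}n^{-x}+O(n^{-\infty}).$$

**Proof of Lemma 7.** Let $u=\min T$, and take further independent copies $Y^1,\dots,Y^h$. We apply Lemma 4 with

$$V_b=\sum_{i=1}^hU_b(X,Y^i),\qquad\mathcal H_b=\mathcal F_{u,b}\vee\sigma(Y^1,\dots,Y^h),$$

so that $M=\sum_iM_T(X,Y^i)$. Given $X$, the terms of $V_b$ are independent and centered. Hence $EV_b^2=hEU_b^2$. Write

$$\Gamma-|T|EV_1^2=\sum_{b\in T}(V_b^2-EV_b^2)-\tfrac23\sum_{b\in T}\big(V_b^2-E[V_b^2|\mathcal H_b]\big).$$

Use (3) for the first sum and Burkholder's inequality for the second. By (5), both have $L^s$-norm $O(m\sqrt N)=O(n^{1-\delta/2})$ for every $s$. Thus $\Gamma\le hv_T$ w.o.p.

Put $y=\sqrt{2xv_T\log n}$ and $f(X)=P(Y\in G,\ M_T>y\,|\,X)$. Lemma 4 with $\lambda=y/v_T$ gives

$$Ef(X)^h\le P(Y^1,\dots,Y^h\in G,\ M>hy)\le\mu(G)^hn^{-hx}+O(n^{-\infty}).$$

By Hölder's inequality, $E[1_G(X)f(X)]\le\mu(G)^{1-1/h}\|f\|_h$. The lower tail is treated in the same way. □

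**Proof of Theorem 2.** The lower bound follows from Theorem 4, which is proved independently below. For the upper bound, consider the first $\max_{n'\le n}p_{n'}=O(n^\tau)$ columns. Choose $h\ge\max(2,ac_{t_0}/\varepsilon)$, and put

$$G_t=\{t(\cdot)\ge t\},\qquad x_t=2(\tau-ac_t)_++5\varepsilon.$$

Outside an event of probability $O(n^{-c})$, for some $c>0$, the following hold for all ordered pairs $(X,Y)$ of distinct columns and all $n'\le n$.

(a) *We have $\sum_{k\le n'}X_kY_k=\sum_{b\le N'}U_b+O(\sqrt n)$, where $I_1,\dots,I_{N'}$ are the blocks contained in $[1,n']$.* Indeed, some product exceeds $B$ with probability $O(n^{1+2\tau}B^{-q})$. The sums of $\psi_1-\bar\psi$ are controlled by (4) and Lemma 2, and $n|\bar\psi|=O(B)$. Lemma 2 also controls the sum of $\psi$ over the $O(n^{1-\delta})$ indices outside the blocks.

(b) *We have $t(X)<t_0$, and $|R_T|\le\sqrt n$ on initial segments of pieces of $X$.* This is Lemma 6.

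(c) *If $t<t_0$ and $X,Y\in G_t$, then $|M_T|\le\sqrt{2x_tv_T\log n}$ for every $T$.* By Lemmas 6 and 7, the union bound here is

$$O\big(n^{2\tau+2\delta+(2-1/h)(\varepsilon-ac_t)-x_t}\big)+O(n^{-\infty})=O(n^{-\varepsilon}).$$

Given two columns, call $X$ the one with fewer pieces, and let $t=t(X)$. Both columns lie in $G_t$. The set $\{1,\dots,N'\}$ is a disjoint union of at most $t$ initial segments of pieces of $X$, and their $v_T$ add up to at most $(\sigma^2+t_0\varepsilon)n$. Also $tx_t\le2\tau\kappa^2+5t_0\varepsilon$, where $\kappa=\kappa(a/\tau)$. The Cauchy–Schwarz inequality gives

$$\Big|\sum_{k\le n'}X_kY_k\Big|\le\Big\{2(2\tau\kappa^2+5t_0\varepsilon)(\sigma^2+t_0\varepsilon)\,n\log n\Big\}^{1/2}+O(\sqrt n). \tag{6}$$

It remains to center and normalize. By (3) with $s=q$, all columns satisfy $\max_{n'\le n}|\sum_{k\le n'}X_k|\le n^{3/4}$, except with probability $O(n^{\tau-q/4})=O(n^{-1/2})$. For $n'\ge n/2$, centering then changes each sum of products or squares by $O(\sqrt n)$. Next choose $D$ with $E(X_0^2\wedge D)>1-\varepsilon$. By (3), w.o.p. $\sum_{k\le n'}X_k^2\ge(1-2\varepsilon)n'$ for all columns and all $n'\in[n/2,n]$.

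Apply the Borel–Cantelli lemma along $n=\lceil(1+\varepsilon)^j\rceil$, using (6) for the intermediate sample sizes. Since $\log p_n\sim\tau\log n$ and $t_0$ does not depend on $\varepsilon$, letting $\varepsilon\downarrow0$ completes the proof. □

We turn to Theorem 3. Superposing independent layers on rapidly growing scales is a familiar device in mixing counterexamples [15]. The work lies in choosing the layers so that their maximal correlation is as small as (1) requires.

Fix $t\ge2$ and a large integer $m$. Define a random word as follows. For $2\le s\le t$, with probability

$$\lambda_s=m^{-1-ac_s}$$

it is a *replay of type $s$*, namely $(e_1V,\dots,e_sV)$. Here $V$ is uniform on $\{\pm1\}^m$, and the $e_i$ are symmetric signs, all independent. With the remaining probability it is the one-letter word $*$.

Let $\zeta$ be the stationary concatenation of i.i.d. words. The mean word length is $\bar m=1+O(m^{-2a})$. A replay of type $s$ starts at a given site with probability $\lambda_s/\bar m$. Given a word boundary at a fixed place, the words on its two sides are independent i.i.d. sequences. For a sign sequence $\tilde X$ independent of $\zeta$, let $\zeta\triangleright\tilde X$ be obtained from $\zeta$ by replacing each $*$ with the corresponding letter of $\tilde X$.

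**Lemma 8.** *There is $C=C(a,t)$ such that the following hold for all large $m$.*

*(i) $\rho_\zeta(k)\le Ck^{-a}$ for $k\ge tm$.*

*(ii) There is $\beta(m)>0$ such that $\rho_{\zeta\triangleright\tilde X}(1)\le Cm^{-a}$ whenever $\tilde X$ is a stationary sequence of symmetric signs with $\rho_{\tilde X}(1)\le\beta(m)$.*

**Proof of Lemma 8.** (i) The current word and the position in it form a Markov chain. From any state, the chain is at $*$ after $tm$ steps with probability $1-O(m^{-2a})$. Doeblin's coupling bounds its φ-mixing coefficient at lag $jtm$ by $(C'm^{-2a})^j$. Since $\rho\le2\sqrt\varphi$ [10], assertion (i) follows.

(ii) Write $X=\zeta\triangleright\tilde X$ and $\beta=\beta(m)\le m^{-a}$. Let $f$ and $h$ be standardized functions of finitely many $X_k$, with $k\le0$ and $k\ge1$, respectively.

Let $\Omega_0$ be the event that a word ends at $0$. Then $P(\Omega_0^c)=O(m^{-2a})$, so $E[f;\Omega_0]$ and $E[h;\Omega_0]$ are $O(m^{-a})$. Given $\Omega_0$, the past and future have maximal correlation at most $\beta$, by (2). Hence

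$$|E[fh;\Omega_0]|\le\beta+O(m^{-2a}). \tag{7}$$

The complement of $\Omega_0$ is the disjoint union of the events $\Omega_{u,v}$ that a replay occupies exactly $[1-u,v]$, where $u,v\ge1$ and $u+v=sm$. Given $\Omega_{u,v}$, this replay is independent of the rest of $X$. The parts of $X$ to its left and right have maximal correlation at most $\beta$.

Let $\bar f_u$ be the conditional mean of $|f|$ given $\Omega_{u,v}$ and the replay, and let $F_u$ be its conditional $L^2$-norm. The law of the first $u$ letters of a replay does not depend on its type, so $F_u$ does not depend on $v$. Define $H_v$ from $h$ symmetrically. Conditioning on the replay and using Cauchy–Schwarz, we obtain

$$E[|fh|;\Omega_0^c]\le\beta+\sum_{s=2}^t\lambda_s\sum_{u+v=sm}F_uH_v. \tag{8}$$

We claim that

$$\sum_{u:\ \lceil u/m\rceil=s}F_u^2\le Cm^{1+ac_s}\qquad(1\le s\le t), \tag{9}$$

and likewise for $H_v$.

For $s\ge2$, consider the events that a replay of type $s$ starts at $1-u$, for $\lceil u/m\rceil=s$. They are disjoint, and each has probability $\lambda_s/\bar m$. On each, the conditional mean of $f^2$ is at least $F_u^2$. This proves (9) for $s\ge2$.

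For $s=1$, let $\Omega'$ be the event that $\zeta=*$ on $[1-u,0]$, so that $P(\Omega')\ge\frac12$. The left part $\Lambda=(X_k)_{k\le-u}$ has the same law given $\Omega'$ as given $\Omega_{u,2m-u}$. In the second case it is followed by $u$ independent uniform signs. In the first it is followed by $\tilde W=(\tilde X_{1-u},\dots,\tilde X_0)$, whose maximal correlation with $\Lambda$ is at most $\beta$.

For $w\in\{\pm1\}^u$ put $\phi_w=|f(\Lambda,w)|$. Then $E\phi_w=\bar f_u(w)$ and $E\phi_w^2\le2^{m+1}/\lambda_2$. Also $P(\tilde W=w)\ge2^{-u}-u\beta$. Choose $\beta(m)$ so small that $P(\tilde W=w)\ge2^{-u-1}$ and $\beta\|\phi_w\|_2\le2^{-m-1}$. The covariance bound for $\phi_w$ and $1\{\tilde W=w\}$ gives

$$\bar f_u(w)\le E\big[\,|f|\ \big|\ \Omega',\tilde W=w\big]+1.$$

Therefore $F_u^2\le4(E[f^2|\Omega']+1)\le12$, which proves (9).

If $u+v=sm$, then $s_1=\lceil u/m\rceil$ and $s_2=\lceil v/m\rceil$ satisfy $s_1+s_2\le s+1$. It follows that

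$$c_s\ge1+\tfrac12(c_{s_1}+c_{s_2}). \tag{10}$$

Indeed, if $s_1=1$, then $c_{s_2}\le c_s$ and $c_s\ge2$; the case $s_2=1$ is symmetric. If $s_1,s_2\ge2$, concavity gives $\frac12\{\ell(s_1-1)+\ell(s_2-1)\}\le\ell(s-1)-1$.

Group the sum in (8) by $(s,s_1,s_2)$. By Cauchy–Schwarz, (9) and (10), each group contributes $O(m^{-a})$. Together with (7), this proves (ii). □

**Proof of Theorem 3.** If $\kappa(a/\tau)=1$, i.i.d. signs suffice. Otherwise the maximum in (1) is attained at some $t\ge2$ with $ac_t<\tau$. Fix a small $\epsilon>0$. Take independent layers $\zeta^1,\zeta^2,\dots$ at large scales $m_1<m_2<\cdots$ satisfying

$$Cm_{j+1}^{-a}\le\beta(m_j),\qquad\sum_jP(\zeta^j_0\ne*)\le\epsilon^2.$$

Let $X^j_k$ be the first sign among $\zeta^j_k,\zeta^{j+1}_k,\dots$. If there is none, use the $k$th term of an independent i.i.d. sequence of symmetric signs. Put $X=X^1$. Given all word boundaries, its coordinates are pairwise independent symmetric signs. So they are also pairwise independent unconditionally.

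*Mixing rate.* Delete the layers beyond $J$, and apply Lemma 8(ii) by downward induction. As $J\to\infty$, the finite-dimensional distributions converge, and we get $\rho_{X^j}(1)\le Cm_j^{-a}$.

Now let $tm_j\le k<tm_{j+1}$. The sequence $X$ is a coordinatewise function of the independent sequences $\zeta^1,\dots,\zeta^j,X^{j+1}$. By (2) and Lemma 8(i),

$$\rho_X(k)\le C\max(k^{-a},m_{j+1}^{-a})\le Ct^ak^{-a}.$$

Thus Assumption 1 holds.

*Large correlations.* Put $m=m_j$ and $n=\lfloor(t-\epsilon)m\rfloor$. Call a column *special* if its $j$th layer has a replay of type $t$, with $e_1=\dots=e_t$, starting at $1-u$ for some $1\le u\le\epsilon m$. This has probability of order $m^{-ac_t}$. Hence, with probability tending to one, there are at least $p'\asymp n^{\tau-ac_t}$ special columns.

Given their indices, the special columns are i.i.d. On $[1,n]$, their $j$th layer is the periodic extension of a uniform vector $V\in\{\pm1\}^m$, independent of the lower layers. Couple two special columns $X,Y$, with vectors $V,V'$, by the density

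$$Z=\prod_{i=1}^m(1+\lambda V_iV_i'),\qquad\lambda^2m=4(1-2\epsilon)\log p'.$$

The resulting law $Q$ preserves both marginals. Under $Q$, the products $V_iV_i'$ are i.i.d. with mean $\lambda$. Thus $\log Z=(\frac12+o_Q(1))\lambda^2m$.

Call a site *free* if all layers below $j$ show $*$ there in both columns. With probability at least $1-2\epsilon$, at least $(1-\epsilon)n$ sites of $[1,n]$ are free. Condition on the word boundaries and the signs $e_i$ of these lower layers. Then $X_kY_k$ has mean $\lambda$ at free sites and mean $0$ elsewhere, and it is independent of all but at most $2t$ of the other products. So the conditional variance of $\sum_{k\le n}X_kY_k$ is $O(n)$. Similarly, the sample means are $O_Q(n^{-1/2})$.

With $Q$-probability at least $\frac12$, the sample correlation is therefore at least $(1-2\epsilon)\lambda$ and $Z\le\lceil p'^{\,1-\epsilon}\rceil^2$. By Lemma 5, $P(L_n\ge(1-2\epsilon)\lambda)\to1$ as $j\to\infty$. Hence this event almost surely occurs for infinitely many $j$. Finally,

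$$\lambda\sqrt{n/\log p_n}\to2\sqrt{(1-2\epsilon)(t-\epsilon)(1-ac_t/\tau)},$$

and the right side tends to $2\kappa(a/\tau)$ as $\epsilon\downarrow0$. □

It remains to prove Theorem 4. We couple two columns so that their correlation increases while neither marginal law changes. Positive definiteness is used as in Welch's bound [16]. Averaging over the two signs of the coupling parameter is borrowed from Chakrabarti and Regev [17]. The first estimate in Lemma 10 is related to the behavior of maximal correlation under sequential composition [18].

Assume the hypotheses of Theorem 4. Let $\mathcal D$ be the linear space of stationary sequences $(\xi_k)$, obtained by shifting one bounded function of $X$, such that for some $d\ge1$

$$\xi_k\text{ is }\mathcal F_{k+d}\text{-measurable},\qquad E[\xi_k|\mathcal F_{k-d}]=0. \tag{11}$$

**Lemma 9.** *For all $\varepsilon,\delta>0$ there is $\chi\in\mathcal D$ with $\|\chi_0-X_0\|_2\le3\delta$ and $\sum_k(E\chi_0\chi_k)^2\le\sigma^2+\varepsilon$.*

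**Proof of Lemma 9.** Truncate $X_0$ and subtract its conditional mean given $\mathcal F_{-d}$. Since the remote past is trivial, this produces $\xi\in\mathcal D$ with $\|\xi_0-X_0\|_2\le\delta$.

The spectral density $f_\xi$ is a trigonometric polynomial. The spectral density $f$ of $X$ satisfies $\int f^2=\sigma^2$, with normalized Lebesgue measure on the circle. Positivity of the joint spectral density matrix gives $\int(\sqrt{f_\xi}-\sqrt f)^2\le\delta^2$. Thus $\phi=\min(1,\sqrt{f/f_\xi})$ satisfies

$$\int(1-\phi)^2f_\xi\le\delta^2,\qquad\int\phi^4f_\xi^2\le\sigma^2.$$

Let $\chi$ be the finite linear filter of $\xi$ whose transfer function is a Fejér mean of $\phi$ of high order. These means converge to $\phi$ in $L^4$, and $f_\xi$ is bounded, so $\chi$ has the required properties. □

**Lemma 10.** *Let $C_1,\dots,C_N$ be bounded vector-valued martingale differences under $\mu$, whose conditional covariance matrices have operator norm at most $K$. Put $g_b=\langle C_b(X),C_b(Y)\rangle$. Suppose that $0<\lambda\le1/K$ and $\lambda|g_b|\le1$, and let $Q_\pm$ have density $\prod_b(1\pm\lambda g_b)$ with respect to $\mu\otimes\mu$. Then both marginals of $Q_\pm$ equal $\mu$. If $S=\langle F(X),G(Y)\rangle$, with $F,G$ square-integrable and vector-valued, then*

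$$|E_{Q_+}S-ES|\le\lambda K\|F\|_2\|G\|_2, \tag{12}$$

$$\big|\tfrac12(E_{Q_+}S+E_{Q_-}S)-ES\big|\le(\lambda K)^2\|F\|_2\|G\|_2. \tag{13}$$

**Proof of Lemma 10.** With either argument fixed, the $g_b$ are martingale differences in the other. This gives the marginals.

Expand $\prod_b(1+zg_b)=\sum_jz^jA_j$. Here $A_0=1$, and each kernel $A_j$ is positive semidefinite. At $z=1/K$ the sum equals $\langle\Phi_N(X),\Phi_N(Y)\rangle$, where

$$\Phi_b=\bigotimes_{i\le b}(1,K^{-1/2}C_i).$$

For a deterministic tensor $u$, write $\langle u,\Phi_b\rangle=a_0+K^{-1/2}\sum_{i\ge1}a_iC_{b,i}$. The coefficients are $a_i=\langle u_i,\Phi_{b-1}\rangle$, where $\sum_{i\ge0}|u_i|^2=|u|^2$. The conditional second moment of this expression is at most $\sum_{i\ge0}a_i^2$. By induction, $E\langle u,\Phi_N\rangle^2\le|u|^2$.

Hence the operator $\sum_jK^{-j}A_j$ on $L^2(\mu)$ has norm at most $1$. By positivity, $\sum_{j\ge1}\lambda^jA_j$ has norm at most $\lambda K$, and $\sum_{j\ge1}\lambda^{2j}A_{2j}$ has norm at most $(\lambda K)^2$. Apply these bounds to the coordinates of $F$ and $G$. □

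**Proof of Theorem 4.** Fix $\varepsilon\in(0,\frac1{10})$. By Lemma 9, there are $\chi\in\mathcal D$ and $k_0$ with

$$\sum_k(E\chi_0\chi_k)^2\le\sigma^2+\varepsilon,\qquad\sum_{|k|\le k_0}(E\chi_0X_k)^2>\sigma^2-\varepsilon.$$

Let $d$ serve in (11) for $\chi$, and put $K=4d\|\chi_0\|_\infty^2$. Next choose $\delta\le\min(\frac14,\varepsilon/(20K))$ and $\xi\in\mathcal D$ with $\|\xi_0-X_0\|_2\le\delta$, so close that $\sum_k(E\chi_0\xi_k)^2>\sigma^2-\varepsilon$. Let $d'\ge d$ serve in (11) for $\xi$.

Use $N=\lfloor n/l\rfloor$ blocks of a fixed large length $l$. In block $b$ keep the indices $(b-1)l+d'\le k\le bl-d'$. Let $C_b$ and $D_b$ be the vectors of the $\chi_k$ and the $\xi_k$ at these indices. Both are bounded martingale differences for $(\mathcal F_{bl})$. The conditional covariance matrix of $C_b$ vanishes at distance $2d$ or more from the diagonal, so its norm is at most $K$.

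Put $g_b=\langle C_b(X),C_b(Y)\rangle$ and $h_b=\langle D_b(X),D_b(Y)\rangle$. We fix $l$ so large that $2d'/l\le\delta^2$ and

$$v:=Eg_1^2/l\le\sigma^2+2\varepsilon,\qquad w:=Eg_1h_1/l\ge\sigma^2-2\varepsilon.$$

Define $\lambda>0$ by

$$\lambda^2n=\frac{4(1-2\varepsilon)\log p_n}{\sigma^2+2\varepsilon}.$$

Then $\lambda\to0$ and $\lambda^2n\to\infty$. Let $Q=Q_+$ be the coupling of Lemma 10, and let $Z$ be its density.

*The main term.* Let $\mathcal H_b$ be the joint past of $X$ and $Y$ at time $(b-1)l$. Then

$$E_Q[g_b|\mathcal H_b]=\lambda E[g_b^2|\mathcal H_b],\qquad E_Q[h_b|\mathcal H_b]=\lambda E[g_bh_b|\mathcal H_b],$$

and $E_Q[g_b^2|\mathcal H_b]=E[g_b^2|\mathcal H_b]+O(\lambda)$.

A trivial remote past implies mixing in the ergodic-theoretic sense. So the averages over $b$ of $E[g_b^2|\mathcal H_b]$ and $E[g_bh_b|\mathcal H_b]$ converge to $lv$ and $lw$ in $L^2(P)$. Each summand is the Hilbert–Schmidt inner product of a bounded conditional covariance matrix of $X$ with the corresponding one of $Y$. Hence the squared error of either average has the form $\langle F(X),G(Y)\rangle$, with $F,G$ bounded uniformly in $n$. By (12), the averages also converge in $L^2(Q)$.

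The martingale fluctuations of $\sum g_b$, $\sum h_b$ and $\sum g_b^2$ are $O_Q(\sqrt n)=o_Q(\lambda n)$. Expanding the logarithm, we obtain

$$\sum_bh_b=(w+o_Q(1))\lambda n,\qquad\log Z=\big(\tfrac v2+o_Q(1)\big)\lambda^2n. \tag{14}$$

*The remainder.* Write $\mathbf X=(X_1,\dots,X_n)=\mathbf D+\mathbf R$, where $\mathbf D$ has entries $\xi_k$ at the kept indices and zeros elsewhere. Then

$$\langle\mathbf X,\mathbf Y\rangle=\sum_bh_b+\langle\mathbf R(X),\mathbf Y\rangle+\langle\mathbf D(X),\mathbf R(Y)\rangle.$$

By the ergodic theorem, the set

$$G_n=\{|\mathbf R|^2\le3\delta^2n,\ |\mathbf D|^2\le2n,\ |\mathbf X|^2\le(1+\varepsilon)n\}$$

has $\mu$-measure tending to one. The covariance matrices of $\mathbf X$ and $\mathbf D$ have Hilbert–Schmidt norm $O(\sqrt n)$, and hence so does that of $\mathbf R$. Under $P$, both remainder terms therefore have second moment $O(n)$.

Apply (13) with $F=1_{G_n}\mathbf R\otimes\mathbf R$ and $G=1_{G_n}\mathbf X\otimes\mathbf X$. The corresponding $S$ is nonnegative, so

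$$E_Q\big[\langle\mathbf R(X),\mathbf Y\rangle^2;\ X,Y\in G_n\big]\le O(n)+12(K\delta)^2\lambda^2n^2.$$

The other remainder term obeys the same bound. Each thus exceeds $\varepsilon\lambda n$ in absolute value with $Q$-probability at most $0.03+o(1)$.

*Conclusion.* The sample mean satisfies $E[n\bar X^2]\le\sum_{|k|<n}|\gamma(k)|\le\sigma\sqrt{2n}$. Since $Q$ preserves the marginals, $n\bar X\bar Y=O_Q(\sqrt n)$. Combining these estimates with (14), we find that with $Q$-probability at least $\frac12$,

$$\hat\rho_{12}\ge\frac{\sigma^2-5\varepsilon}{1+\varepsilon}\,\lambda\qquad\text{and}\qquad Z\le\lceil p_n^{1-\varepsilon}\rceil^2.$$

By Lemma 5, $L_n$ is below this level with probability at most $\exp(-cp_n^\varepsilon)$ for large $n$. This is summable because $\log p_n/\log\log n\to\infty$. Apply the Borel–Cantelli lemma and let $\varepsilon\downarrow0$. □

## 5. Examples

**Example 1.** Let $p\asymp n$. The logarithmic law holds with $6+\varepsilon$ moments and row mixing rate $O(k^{-1/4})$. Since $\rho\le2\sqrt\varphi$, it holds in particular for φ-mixing columns with these moments and $\varphi(k)=O(k^{-1/2})$. At row mixing rate $O(k^{-1/5})$, the worst-case constant is $2\sigma\sqrt{6/5}$.

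**Example 2.** Our proofs also apply, with the centering steps omitted, to the uncentered coherence $\tilde L_n$. The mutual incoherence condition for recovering $k$-sparse signals is $(2k-1)\tilde L_n<1$; see [3]. Under the hypotheses of Theorem 2, it almost surely holds for all large $n$ if

$$k\le\frac{1-\varepsilon}{4\sigma\kappa(a/\tau)}\sqrt{\frac n{\log p_n}}.$$

Under those of Theorem 4, it almost surely fails for all large $n$ if $k\ge\frac{1+\varepsilon}{4\sigma}\sqrt{n/\log p_n}$. Since $\sigma\ge1$, no such source improves on the constant for i.i.d. entries.

**Example 3.** Ergodicity cannot replace the trivial remote past in Theorem 4. Let $U,V$ be independent and uniform modulo $1$, and put

$$X_k=\sqrt2\cos2\pi\big(\sqrt2\,k^2+Uk+V\big).$$

This sequence is generated by an irrational skew translation of the torus. It is stationary, ergodic and uncorrelated, so $\sigma=1$.

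Quadratic exponential sums with a quadratic irrational leading coefficient are $O(\sqrt n)$, uniformly in the linear coefficient [19]. Consequently $\sum_{k\le n}X_k=O(\sqrt n)$ and $\sum_{k\le n}X_k^2=n+O(\sqrt n)$, while

$$\Big|\sum_{k\le n}X_k^{(i)}X_k^{(j)}\Big|\le C\sqrt n+\|U_i-U_j\|^{-1},$$

where $\|\cdot\|$ is the distance to the nearest integer. By the Borel–Cantelli lemma along dyadic $p$, almost surely $\min_{i<j\le p}\|U_i-U_j\|\ge p^{-2-\varepsilon}$ eventually. For $p\asymp n^\tau$ with $\tau<\frac14$, it follows that $L_n=O(n^{-1/2})$, and so $\sqrt{n/\log p}\,L_n\to0$ a.s.
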